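# Guaranteed Job Lists and a Sequential Hall Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sailors call a detailer one at a time, in an unknown order. Each is shown a list of jobs and takes any one of them, and the others are returned. We ask how long the lists can be if every sailor is to receive one. Suppose a solution $x$ of the assignment relaxation has surplus $\sigma_i>0$ at each sailor and slack $s_j>0$ at each job. We prove that positive list lengths $k_i$ can be guaranteed whenever $k_ix_{ij}\le\sigma_is_j$ for all eligible pairs. In particular, if each sailor is eligible for at least $d$ jobs and each job has at most $D$ eligible sailors, then lists of length $k$ can be guaranteed whenever
$$\sqrt k+\sqrt D\le\sqrt d,$$
however many sailors there are. This threshold is asymptotically sharp for every fixed ratio $D/d\in(0,1)$, even if the order of the calls is known. The rule that attains it evaluates matching polynomials and is not known to be efficient. A second rule runs in polynomial time and allows $H$ lists to be outstanding at once. For $n\ge2$ sailors and $D<d$, it succeeds whenever $Hk\le(\sqrt d-\sqrt D)^2-2\sqrt{Hd\ln n}$. For fixed $H$ and $D/d$, the leading term is again best possible.

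**Key words:** Assignment Problems, Interior Points, Matchings, Matching Polynomials, Online Algorithms

## 1 Introduction

An assignment problem is ordinarily solved once, after which people are told where to go. An organization may prefer to let people choose, and Holder [11] studied this possibility for the United States Navy. Sailors call a detailer in an unpredictable order, and each should be shown a list of jobs. The difficulty is hedging. Whichever job a sailor takes, those who have yet to call must still receive lists of their own.

Holder forms lists from an interior solution of a linear program. He uses Hall's Theorem [9] to bound the number of jobs that can be withdrawn while the other sailors can still be matched. These results protect the other sailors against one list, and they promise each of them a job but not a choice. They do not say when lists of a prescribed length can be sustained from the first call to the last.

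We show that an interior solution gives such a guarantee. Suppose its surplus and slack variables are positive. Sailor $i$ can then be promised $\min_j\lfloor\sigma_is_j/x_{ij}\rfloor$ jobs, where the minimum is over $x_{ij}>0$, provided that this number is positive for every sailor. The promise holds for every order of calls and every sequence of choices, and it does not weaken as the number of sailors grows.

The result is easiest to read in terms of degrees. Suppose each sailor is eligible for at least $d$ jobs and each job has at most $D<d$ eligible sailors. Reserving disjoint lists gives each sailor $\lfloor d/D\rfloor$ jobs, while the surplus in Hall's condition suggests that about $d-D$ might be possible. We prove that $\lfloor(\sqrt d-\sqrt D)^2\rfloor$ can always be guaranteed. We also prove that, for a fixed ratio $D/d$ and large $d$, there are graphs on which this cannot be improved by a constant factor. For $d=400$ and $D=100$, disjoint lists have 4 jobs and our lists have 100.

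Several related problems have been studied. Dynamic pricing [3, 5] steers agents who arrive in an unknown order to an optimal allocation, but it may leave an agent only one best option. The menus in [16] are fixed in advance and may shrink as they are used. Feldman, Friedman, and Pippenger [8] match requests online in graphs whose small sets expand. Our model also resembles a Waiter–Client game [2, 4]. In those games, however, the player who makes the offers decides where to play, whereas here the sailors decide who calls. We know of no earlier theorem that gives the threshold above.

The main proof uses the stability theorem of Heilmann and Lieb [10]. It also uses a barrier argument in the manner of Batson, Spielman, and Srivastava [1] and of Marcus, Spielman, and Srivastava [15]. We apply the barrier at the smallest root, and we use the resulting polynomial to certify many safe moves at once.

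## 2 Notation and Preliminary Results

Let $G=(S,J,\mathcal A)$ be a finite bipartite graph with sailors $S$, jobs $J$, and eligible pairs $\mathcal A$, and let $n=|S|$. The vector of ones is $e$, and inequalities between vectors hold componentwise. We write $A-i$ and $A+i$ for the removal and addition of one element.

Fix weights $w_{ij}\in[0,1]$ that vanish outside $\mathcal A$. For $A\subseteq S$ and $T\subseteq J$, define
$$F_{A,T}(\zeta,u)=\sum_M\ \prod_{(i,j)\in M}w_{ij}\prod_{i\in A\text{ unmatched}}(-\zeta_i)\prod_{j\in T\text{ unmatched}}u_j,$$
where $M$ ranges over all matchings between $A$ and $T$, including the empty one. Up to sign, this is the multivariate matching polynomial. It is affine in each variable, and for $i\in A$ and $j\in T$ we have
$$\frac{\partial F_{A,T}}{\partial u_j}=F_{A,T-j},\qquad \frac{\partial F_{A,T}}{\partial \zeta_i}=-F_{A-i,T}.$$
Sorting the matchings by what happens to sailor $i$ gives
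$$F_{A,T}=\sum_{j\in T}w_{ij}F_{A-i,T-j}-\zeta_iF_{A-i,T}.\tag{1}$$
We put $r_j^{A,T}=F_{A,T-j}/F_{A,T}$. In the next two lemmas, $F=F_{A,T}$ and $\partial$ is differentiation in any one of its variables.

**Lemma 1 (Heilmann and Lieb [10])** *If every variable has positive imaginary part, then $F\ne0$ and $\operatorname{Im}(\partial F/F)\le0$.*

**Proof:** The first claim implies the second. Indeed, as a function of the chosen variable $y$, either $F$ is constant or $\partial F/F=1/(y-p)$ for a root $p$ with $\operatorname{Im}p\le0$.

The first claim follows by induction on $|A|$. We have $F_{\emptyset,T}=\prod_{j\in T}u_j$. By (1) and the induction hypothesis,
$$F_{A,T}/F_{A-i,T}=\sum_{j\in T}w_{ij}r_j^{A-i,T}-\zeta_i$$
has negative imaginary part. ■

**Lemma 2** *Let $y$ be a real point with $F(y)\ne0$, let $v\ge0$, and put $h(t)=(\partial F/F)(y+tv)$.*

*(a) The function $h$ is nonincreasing on every real interval on which $F(y+tv)\ne0$.*

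*(b) If $\theta>0$ and $F(y+tv)\neq0$ for $-1<t\le\theta$, then*
$$h(\theta)\le h(0)+\frac{\theta}{1+\theta}\,h'(0).$$

**Proof:** By Lemma 1 and continuity, the real rational function $h$ has $\operatorname{Im}h(t)\le0$ wherever it is defined in the upper half-plane. Considering its leading term at each pole and at infinity shows that
$$h(t)=\alpha-\beta t+\sum_l\frac{c_l}{t-p_l},$$
where $\beta,c_l\ge0$ and the $p_l$ are real zeros of $F(y+tv)$. This proves (a).

The inequality in (b) is linear in $h$ and is clear for $\alpha-\beta t$. For $h(t)=1/(t-p)$, we have
$$h(0)-h(\theta)=-h'(0)\,\theta\,\frac{p}{p-\theta}.$$
Each pole satisfies $p>\theta$ or $p\le-1$, and in both cases $p/(p-\theta)\ge1/(1+\theta)$. ■

Now fix $z\in\mathbb R^S$. For $u>0$, we call $(A,T,u)$ *safe* if $F_{A,T}(\zeta,u)>0$ for every $\zeta\le z$.

**Lemma 3** *Suppose $(A,T,u)$ is safe, and write $r_j=r_j^{A,T}$.*

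*(a) For $j\in T$ and $\zeta\le z$, we have $r_j(z,u)\le r_j(\zeta,u)\le1/u_j$.*

*(b) If $r_j(z,u)>0$, then $(A,T-j,u)$ is safe.*

*(c) For each $i\in A$, the triple $(A-i,T,u)$ is safe.*

*(d) If $0<u'\le u$, then $(A,T,u')$ is safe.*

**Proof:** As $t\to\infty$, the empty matching dominates, so
$$F_{A,T}(\zeta-te,u)\sim t^{|A|}\prod_{j\in T}u_j.$$
Hence $r_j(\zeta-te,u)\to1/u_j$. Applying Lemma 2(a) along this ray, and along the segment from $\zeta$ to $z$, gives (a). Part (b) follows from (a).

For (c), the ratio $F_{A-i,T}/F_{A,T}$ is positive at $(\zeta-te,u)$ for large $t$. It is the negative of a logarithmic derivative, so by Lemma 2(a) it does not decrease as $t$ falls to zero.

For (d), lower one coordinate at a time. Lowering $u_j$ to $u_j'$ multiplies $F_{A,T}(\zeta,u)$ by $1-(u_j-u_j')r_j(\zeta,u)$. By (a), this factor is at least $u_j'/u_j>0$. ■

## 3 A Sequential Assignment Problem

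The detailer knows $G$, and each sailor calls at most once. When sailor $i$ calls, the detailer offers $k_i$ untaken jobs for which the sailor is eligible. The sailor takes one, and the others are returned. Both the identity of the next caller and the job chosen may depend on everything that has happened. We say that the positive integer lengths $k_i$ can be *guaranteed* if the detailer has a rule that never fails to produce the required list. With every $k_i=1$, this is equivalent to Hall's condition.

A list is *open* from the call until the choice, and its jobs cannot be offered to anyone else during that time. We assume that only one list is open at a time, except where we explicitly allow $H$ of them.

Surplus in Hall's condition does not by itself guarantee choices. Suppose sailor 1 is eligible for jobs 1 and 2, and sailor 2 for jobs 2 and 3. Every nonempty set of sailors has a spare job. Yet if the first caller is offered two jobs and takes job 2, the second caller has no choice.

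We use the relaxation in [11], with its surplus and slack variables displayed and with $x_{ij}=0$ outside $\mathcal A$:
$$\sum_jx_{ij}-\sigma_i=1\quad(i\in S),\qquad \sum_ix_{ij}+s_j=1\quad(j\in J),\qquad x,\sigma,s\ge0.\tag{2}$$
A *fractional assignment* is a solution with $\sigma=0$, and the *load* of job $j$ is $1-s_j$.

The detailer may also have costs $c_{ij}$. Our first result shows that if the final assignment must be exactly optimal and every sailor must have a choice, then the costs serve only to select the graph.

**Theorem 1** *Suppose some rule offers every sailor at least two jobs and, once all sailors have called, always ends with a minimum cost assignment. Then the minimum cost assignments are exactly the assignments that give each sailor one of their cheapest eligible jobs.*

**Proof:** For any job $j$, the sailors can all decline $j$. So some minimum cost assignment leaves $j$ vacant. Averaging these assignments over $j$ gives a fractional assignment $\bar x$ with every slack positive. By total unimodularity, $\bar x$ has minimum cost among fractional assignments.

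If $\bar x_{ij}>0$ and $c_{ij'}<c_{ij}$ for an eligible job $j'$, then moving a little weight from $j$ to $j'$ lowers the cost. This is impossible, so the minimum cost is $\sum_i\min_jc_{ij}$. ■

Conversely, any rule that uses only cheapest pairs ends with an optimal assignment. So, for exact optimality, we take $\mathcal A$ to be the set of cheapest pairs and apply the results below. A controlled departure from optimality is treated in Corollary 1(b).

## 4 Techniques for Generating Lists

We first show how to recognize a safe starting position. In the proof, a sailor who has not yet been included in the polynomial is represented by an increase in the job variables. The key step shows that including the sailor and removing this increase lowers none of the ratios $r_j$.

**Lemma 4** *Let $\theta_i>0$ for $i\in S$, and put $s_j=(1+\sum_i\theta_iw_{ij})^{-1}$. If*
$$\sum_jw_{ij}s_j\ \ge\ z_i+1+\frac1{\theta_i}\qquad\text{for every }i\in S,\tag{3}$$
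*then $(S,J,e)$ is safe.*

**Proof:** For $A\subseteq S$, let $u_j^A=1+\sum_{i\notin A}\theta_iw_{ij}$. We prove by induction that
$$(A,J,u^A)\text{ is safe},\qquad\text{and}\qquad r_j^{A,J}(z,u^A)\ge s_j\quad\text{for all }j.\tag{4}$$
This holds for $A=\emptyset$, because then $r_j^{A,J}(z,u^A)=1/u_j^A=s_j$. The case $A=S$ gives the lemma.

Assume (4), and take $i\notin A$. Write $\theta=\theta_i$, $w_i=(w_{ij})_{j\in J}$, and $u=u^{A+i}$, so that $u^A=u+\theta w_i$. Define
$$f(t)=F_{A,J}(z,u+tw_i),\qquad h_j(t)=r_j^{A,J}(z,u+tw_i),$$
$$R(t)=\frac{f'(t)}{f(t)}=\sum_jw_{ij}h_j(t).$$
Since $u\ge e$ and $0\le w_i\le e$, we have $0<u+tw_i\le u^A$ for $-1<t\le\theta$. By Lemma 3(d), the triple $(A,J,u+tw_i)$ is safe throughout this interval. In particular, $f$ is positive there. Lemma 2(a), the induction hypothesis, and (3) now give
$$R(0)-z_i\ \ge\ R(\theta)-z_i\ \ge\ \sum_jw_{ij}s_j-z_i\ \ge\ \frac{1+\theta}{\theta}.\tag{5}$$

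For $\zeta\le z$, equation (1) and Lemma 3(a) show that
$$\frac{F_{A+i,J}(\zeta,u)}{F_{A,J}(\zeta,u)}=\sum_jw_{ij}r_j^{A,J}(\zeta,u)-\zeta_i\ \ge\ R(0)-z_i>0.$$
Hence $(A+i,J,u)$ is safe.

It remains to bound the new ratios. Equation (1) and its derivative in $u_j$ give
$$F_{A+i,J}(z,u)=f'(0)-z_if(0),$$
$$F_{A+i,J-j}(z,u)=(h_jf)'(0)-z_ih_j(0)f(0).$$
Dividing, and then using $h_j'(0)\le0$, inequality (5), and Lemma 2(b), we obtain
$$r_j^{A+i,J}(z,u)=h_j(0)+\frac{h_j'(0)}{R(0)-z_i}\ \ge\ h_j(0)+\frac{\theta}{1+\theta}h_j'(0)\ \ge\ h_j(\theta)\ \ge\ s_j.$$
This is (4) for $A+i$. ■

The first rule offers only jobs that keep the position safe. Its input is a solution of (2) with $\sigma>0$ and $s>0$.

**Algorithm 1**

**Step 1:** Set $\theta_i=\max_jx_{ij}/s_j$, $w_{ij}=x_{ij}/(\theta_is_j)$, and $z_i=k_i-1$. Let $A=S$ and $T=J$.

**Step 2:** When sailor $i\in A$ calls, offer any $k_i$ jobs $j\in T$ for which $w_{ij}>0$ and $F_{A-i,T-j}(z,e)>0$.

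**Step 3:** When job $j$ is taken, replace $A$ by $A-i$ and $T$ by $T-j$. Return to Step 2.

**Theorem 2** *Let $(x,\sigma,s)$ satisfy (2) with $\sigma>0$ and $s>0$. If the positive integers $k_i$ satisfy*
$$k_i\,x_{ij}\le\sigma_i\,s_j\qquad\text{for all }(i,j)\in\mathcal A,$$
*then Algorithm 1 guarantees lists of lengths $k_i$.*

**Proof:** The weights lie in $[0,1]$, and
$$1+\sum_i\theta_iw_{ij}=1+\frac{1-s_j}{s_j}=\frac1{s_j}.$$
So the slacks are the numbers $s_j$ of Lemma 4. The hypothesis says that $k_i\theta_i\le\sigma_i$, and hence
$$\sum_jw_{ij}s_j=\frac{1+\sigma_i}{\theta_i}\ge k_i+\frac1{\theta_i}.$$
This is (3), so the initial position $(S,J,e)$ is safe.

Suppose $(A,T,e)$ is safe and sailor $i$ calls. By Lemma 3(c), $(A-i,T,e)$ is safe. Dividing (1) by $F_{A-i,T}(z,e)>0$ gives
$$\sum_{j\in T}w_{ij}\,r_j^{A-i,T}(z,e)>z_i=k_i-1.$$
By Lemma 3(a), every term is at most 1. At least $k_i$ terms are therefore positive, and Step 2 can be carried out. By Lemma 3(b), each offered job leads to a safe position. ■

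Theorem 2 gives a meaning to the values of the surplus and slack variables, of which the optimal partition records only the signs. Surplus measures a sailor's spare options, and slack measures how lightly a job is contested. Their product, relative to the sailor's reliance on that job, is a list length that can be promised in advance.

**Corollary 1** *Let $y$ be a fractional assignment with all loads at most $\rho$, where $0<\rho<1$, and with $y_{ij}\le1/K_i$.*

*(a) Positive integer lengths $k_i\le(1-\sqrt\rho)^2K_i$ can be guaranteed.*

*(b) If $c\ge0$ and $\rho<\alpha<1$, then positive integer lengths $k_i\le(\sqrt\alpha-\sqrt\rho)^2K_i$ can be guaranteed with total cost at most $c^Ty/(1-\alpha)$.*

**Proof:** For (a), let $\alpha=1$ and keep every pair. For (b), use the filtering device of Lin and Vitter [14]. Keep only the pairs with
$$c_{ij}\le\frac1{1-\alpha}\sum_lc_{il}y_{il}.$$
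By Markov's inequality, each sailor keeps weight at least $\alpha$. Any assignment on the kept pairs meets the cost bound.

In either case, set $x=y/\sqrt{\alpha\rho}$ on the kept pairs and $x=0$ elsewhere. Then
$$\sigma_i\ge\sqrt{\alpha/\rho}-1,\qquad s_j\ge1-\sqrt{\rho/\alpha},$$
and so $\sigma_is_j\ge(\sqrt\alpha-\sqrt\rho)^2K_i\,x_{ij}$. Theorem 2 applies. ■

**Corollary 2** *Suppose every sailor has degree at least $d$ and every job has degree at most $D$, where $d$ and $D$ are positive integers. Lists of length $k\geq1$ can be guaranteed whenever $\sqrt k+\sqrt D\le\sqrt d$.*

**Proof:** Put $y_{ij}=1/d$ on $d$ pairs of each sailor. Apply Corollary 1(a) with $K_i=d$ and $\rho=D/d$. ■

The square roots have a spectral explanation. For $D<d$, apply Lemma 4 with unit weights on $\mathcal A$ and $\theta_i=1/(\sqrt{dD}-D)$. It shows that every nonzero root $\lambda$ of the ordinary matching polynomial of $G$ satisfies
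$$\lambda^2>(\sqrt d-\sqrt D)^2-1.$$
Song, Fan, and Miao [17] use the stronger inequality $|\lambda|\ge\sqrt{d-1}-\sqrt{D-1}$ as a hypothesis for biregular graphs. We do not prove that inequality.

Algorithm 1 can be implemented by dynamic programming over subsets of the sailors, which takes exponential time. Our second rule is fast. It also handles the situation described in [11], in which sailors hold their lists while others call. It combines an exponential potential of the Erdős–Selfridge type [6] with the rescaling used in online contention resolution [7]. As in learning with delayed feedback [12], it runs several copies of the potential, which we call desks.

Let $y$ be a fractional assignment with loads at most $\rho\in(0,1)$ and entries at most $1/K$. Suppose $n\ge2$ and at most $H$ lists are open at once. Put
$$b=\sqrt\rho,\qquad a=1-b,\qquad \delta=\sqrt{(H\ln n)/K},\qquad \beta=a\delta K.$$
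Each job has a level $a_j$, initially 1. A job is *available* if it is neither taken nor on an open list. For each sailor $m$, define
$$Y_m=\sum_{j\text{ not taken}}\frac{y_{mj}}{a_j}.$$
There are $H$ desks. Desk $h$ records in $Z_{hm}$ the total change in $Y_m$ caused by the calls and choices that it handles. Thus $Y_m=1+\sum_hZ_{hm}$.

**Algorithm 2**

**Step 1:** Send the caller $i$ to a desk $h$ with no open list.

**Step 2:** Lower the level $a_j$ of each available job by $y_{ij}/b$, and update $Z_h$.

**Step 3:** Using the new values, put $W_m=\exp(-\beta Z_{hm})$ and $v_{mj}=y_{mj}/a_j$. Give each available job the price
$$\pi_j=\sum_mW_m\big(\exp(\beta v_{mj})-1\big).$$

**Step 4:** Offer the $k$ lowest priced available jobs with $y_{ij}>0$. Update $Z_h$ when the sailor chooses.

**Theorem 3** *Under the preceding assumptions, Algorithm 2 guarantees lists of length $k\ge1$ whenever*
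$$Hk\le(1-\sqrt\rho)^2K-2\sqrt{HK\ln n}.$$
*Each call uses $O(|\mathcal A|+|J|)$ arithmetic operations and evaluations of the exponential function.*

**Proof:** The hypothesis reads $Hk/K\le a^2-2\delta$, so $0<\delta<1$. A level falls by at most $\rho/b=b$ in total, and hence $a_j\ge a$ at all times. It follows that $y_{mj}/a_j\le1/(aK)$ and $\beta v_{mj}\le\delta$.

We show by induction that every desk keeps
$$\Psi_h=\sum_m\exp(-\beta Z_{hm})\le n.$$
This holds initially. While it holds, each $Z_{hm}$ is at least $-(\ln n)/\beta$, and so
$$Y_m\ge1-\frac{H\ln n}{\beta}=1-\frac\delta a.$$

Suppose sailor $i$ calls at desk $h$. For each available job, let $p_j=y_{ij}/(ba_j)$, computed with the level before Step 2. That step raises $Y_m$ by exactly
$$g_m=\sum_{j\text{ available}}p_jv_{mj}.$$
It therefore lowers $\Psi_h$ by
$$\sum_mW_m\big(\exp(\beta g_m)-1\big)\ \ge\ \beta\sum_mW_mg_m.\tag{6}$$

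Let $Q$ consist of the available jobs with $y_{ij}>0$, excluding the $k-1$ lowest priced ones (or all of them, if there are fewer). At most $(H-1)k$ jobs lie on other open lists. Thus fewer than $Hk$ jobs that contribute to $Y_i$ are missing from $Q$, and
$$\sum_{j\in Q}p_j\ \ge\ \frac1b\left(1-\frac\delta a-\frac{Hk}{aK}\right)\ \ge\ 1+\frac{\delta}{ab}\ \ge\ 1+\delta.$$
In particular, $Q$ is nonempty, so the list in Step 4 exists. We have $\exp(t)-1\le(1+\delta)t$ for $0\le t\le\delta$. Every listed job therefore has price at most
$$\min_{j\in Q}\pi_j\ \le\ \frac1{1+\delta}\sum_{j\text{ available}}p_j\pi_j\ \le\ \beta\sum_mW_mg_m.\tag{7}$$

While the list is open, neither $Z_h$ nor the level of a listed job changes. Taking job $j$ thus raises $\Psi_h$ by exactly $\pi_j$. By (6) and (7), $\Psi_h$ does not exceed its value before the call, which completes the induction.

The updates and prices require a bounded number of passes through the jobs and eligible pairs. The $k$ lowest prices can be selected in linear time. ■

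With the degree bounds of Corollary 2 and $D<d$, the condition in Theorem 3 becomes
$$Hk\le(\sqrt d-\sqrt D)^2-2\sqrt{Hd\ln n}.$$

## 5 The Limit on List Length

We now show that neither rule can be improved to first order in the worst case. The construction is a sequence of increasingly crowded blocks of jobs. A sailor in one block is also eligible for some jobs in earlier blocks, but too few of those remain to fill a list. The sailor can therefore insist on the crowded block.

**Theorem 4** *Fix $0<\rho<1$, $\kappa>(1-\sqrt\rho)^2$, and an integer $H\ge1$. For every sufficiently large $d$, there is a graph with $d^{O(1)}$ vertices, sailor degrees at least $d$, and job degrees at most $\rho d$, with the following property. If up to $H$ lists may be open, no rule guarantees a length $k$ with $Hk\ge\kappa d$. This remains true when the order of the calls is announced in advance.*

**Proof:** Choose an integer $q\ge2$ so large that $\varepsilon=1/q$ satisfies
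$$\big(1-\sqrt{(1-\varepsilon)\rho}\big)^2+2\varepsilon<\kappa.$$
Put
$$N=q^{q+2},\qquad L=HN,\qquad \ell=\lceil d/N\rceil,\qquad d'=N\ell,\qquad D_0=\lfloor\rho d\rfloor-L2^{qN}.$$
The numbers $q$, $N$, and $L$ do not depend on $d$. So, for large $d$, we have $D_0>0$, and $\rho_1=(1-\varepsilon)D_0/d'$ satisfies
$$\big((1-\sqrt{\rho_1})^2+2\varepsilon\big)d'<\kappa d.\tag{8}$$

*The graph.* The jobs are partitioned into *cells* of size $\ell$, and there are layers $t=0,1,\ldots,q$. A *block* of layer $t$ has $D_0$ sailors and $(1-t/q)N$ cells. Every sailor in a block is eligible for every job in it. For $t<q$, the blocks of layer $t$ are partitioned into *groups* of $q$ blocks, so a group has $(q-t)N$ cells.

For every group of layer $t<q$ and every set of $(t+1)N/q$ of its cells, create a *batch* of $L$ sailors. These sailors are eligible for all jobs in the chosen cells, which we call their *lower* jobs. The batches make up the sailors of layer $t+1$. Divide these sailors arbitrarily into blocks, and give each block its own new cells.

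Start with $(qD_0)^q$ groups in layer 0. Inductively, the number of groups in layer $t<q$ is a multiple of $(qD_0)^{q-t}$, so all the divisions are exact. The graph has $d^{O(1)}$ vertices. Each sailor is eligible for exactly $N$ cells and hence has degree $d'\ge d$. Each job has degree at most $D_0+L2^{qN}\le\rho d$.

*The calls.* Suppose a rule guarantees length $k$, where $Hk\ge\kappa d$. The layers call in increasing order, and each layer after the first calls one batch at a time. A sailor whose list contains a job in their own block takes such a job immediately. Any other sailor is said to *escape*.

Call a batch *blocked* if fewer than $Hk$ of its lower jobs are untaken when it starts. In a blocked batch, escaping sailors keep their lists open until the batch ends. Their lists are disjoint sets of $k$ lower jobs, so at most $H-1$ members of the batch escape. In every other batch, all sailors choose immediately. At most $H$ lists are ever open.

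*The count.* Let $\eta_t$ be the fraction of the sailors of layer $t$ who escape. Then $\eta_0=0$. Also $\eta_q=1$, because the blocks of the last layer have no jobs.

Fix $t<q$, and put $b=1-t/q$. Call a group of layer $t$ *full* if at most an $\varepsilon$ fraction of its sailors escape. By Markov's inequality, at most a $q\eta_t$ fraction of the groups are not full.

A full group has $qbd'$ jobs. At least $q\rho_1d'$ of them are taken by the end of layer $t$. The untaken fraction $f$ at that moment therefore satisfies $0\le f\le1-\rho_1/b$.

Choose one of the batches attached to this group uniformly at random. Its number of untaken lower jobs at that moment has mean
$$(1-b+\varepsilon)fd'\ \le\ \big((1-b)(1-\rho_1/b)+\varepsilon\big)d'\ \le\ \big((1-\sqrt{\rho_1})^2+\varepsilon\big)d',$$
where the last step uses $b+\rho_1/b\ge2\sqrt{\rho_1}$. This number is a sum of at most $N$ values in $[0,\ell]$, sampled without replacement. Its variance is thus at most $N\ell^2/4$.

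By Chebyshev's inequality, it exceeds its mean by $\varepsilon d'$ or more with probability at most $q^2/(4N)$. Untaken jobs only become fewer, so (8) shows that all the other batches attached to the group are blocked. Every group of layer $t$ has the same number of batches. Consequently,
$$\eta_{t+1}\le q\eta_t+\frac{q^2}{4N}+\frac HL\le q\eta_t+\frac{q^2}N.$$
Starting from $\eta_0=0$, we obtain $\eta_q<q^{q+2}/N=1$, a contradiction. ■

Fix $\rho\in(0,1)$, and consider all graphs with sailor degrees at least $d$ and job degrees at most $\rho d$. Corollary 2 and Theorem 4 show that, with one open list, the greatest length that can be guaranteed on all of them is
$$\big((1-\sqrt\rho)^2+o(1)\big)d.$$
The sailors in the proof then simply prefer their own blocks. So, in the worst case, knowing both the order and the preferences is of no help to first order.

The graphs in Theorem 4 also have $\ln n=O(\ln d)$, which makes the error term in Theorem 3 equal to $o(d)$. Hence the leading term of Theorem 3 is best possible for every fixed $H$.

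## 6 Conclusions

Our first aim was to turn an interior solution of the assignment relaxation into a promise that lasts through every call. Theorem 2 does this whenever its product condition holds and one list is open at a time. Our second aim was to find the worst-case length of such a promise. For a fixed ratio of degrees, Corollary 2 and Theorem 4 identify it asymptotically as $(\sqrt d-\sqrt D)^2$. Our third aim was an efficient rule that tolerates outstanding offers. Algorithm 2 is such a rule, and it attains the best leading term when $H$ and $D/d$ are fixed and $d/\ln n\to\infty$.

The condition in Theorem 2 is sufficient, but an individual graph may permit longer lists. We do not know whether its guarantee can be attained in polynomial time for all degrees. We also do not know whether the dependence on $n$ can be removed from Theorem 3 when $H>1$.
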